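\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathrm{regret}}

\title{Collective satisficing and finite regret: A sharp threshold for non-communicating agents on bounded-degree networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single agent that looks for an action above its aspiration level can have finite regret in a bandit problem. When many such agents interact, the search of each disturbs the others. We study $N$ agents on a network of maximum degree $D$. They share a clock but do not communicate. Each has $K$ actions and sees only its own Bernoulli rewards. Its reward probabilities depend arbitrarily on its own and its neighbors' actions, and differ from its aspiration level by a positive margin. Suppose that each agent has a mixed action, unknown to it, that is unsatisfactory with probability at most $\rho$ whatever its neighbors do. We introduce a variant of risk-sensitive satisficing and prove two main propositions for $\rho<(D-1)^{D-1}/D^D$. First, the agents almost surely settle on a joint action that satisfies all of them. Second, their total regret over an infinite horizon is $O(N\log N)$, with a constant polynomial in $K$, $D$, the inverse margin and the inverse distance to the threshold. This bound uses one tuned parameter; without tuning, the logarithm is replaced by a power of it and the constant is larger. The threshold is sharp: above it, there are problems in which no joint action satisfies everyone. We also show that the usual rule of redrawing uniformly when unsatisfied can have regret exponential in $N$, however small $\rho>0$ is.
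\end{abstract}

\section*{Introduction}

Simon proposed satisficing as a way to act in environments too large to optimize over~\cite{Simon}. A satisficing agent searches until it finds an action above its aspiration level, and then stops. Tamatsukuri and Takahashi~\cite{TT} studied this idea in $K$-armed bandit problems through the risk-sensitive satisficing ($RS$) value function. They showed that $RS$ finds a satisfactory action whenever there is one. Using a normal approximation, they also derived a finite regret bound for a suitable aspiration level, in contrast to the logarithmic regret of optimization~\cite{LR}. Rigorous finite bounds for a single decision maker are now available in many settings~\cite{BPR,Michel,Feng}.

One motivation given in~\cite{TT} is that satisficing scales well with the size of the problem. A demanding test of this is a system of many agents, each with its own aspiration level. There are $K^N$ joint actions and nobody chooses among them. An unsatisfied agent can change only its own action. The change may leave its neighbors unsatisfied, and they notice this only through noisy rewards. The general convergence guarantees that we know for such systems are asymptotic or exponential in $N$~\cite{Ross,Perlaza,Duffy,Yongacoglu}.

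In this paper, we give a condition under which both guaranteed satisficing and finite regret hold for the whole system, at a total cost nearly linear in $N$. The condition concerns each agent separately: it must have some mixed action that is rarely unsatisfactory, whatever its neighbors do. The agent need not know this mixed action, and almost all of its actions may be useless. We assume no common interest, symmetry or potential function.

First, we prove that the agents make $O(N)$ changes of action in expectation and end up all satisfied. Second, we prove that their total regret is $O(N\log N)$. The proofs combine the counting behind the algorithmic Lov\'asz local lemma~\cite{MT,KS} with no-regret learning. The counting normally needs a good sampling distribution to be supplied in advance. We show that it is enough for the distributions to be good \emph{on average over the moments at which actions are abandoned}, and that the agents can achieve this from their own rewards. We then remove the tuning parameter, show that the threshold in the condition cannot be raised, and compare the model with earlier ones.

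\section*{Methods}

\subsection*{$K$-armed Bandit Problems on a Network}

Let $G$ be a graph on a set $V$ of $N$ agents, with all degrees at most $D$. Each agent has the actions $1,\dots,K$. We take $D,K\ge2$. In each step $t$, all agents act simultaneously, forming a joint action $x(t)$. Given the past and the current joint action $x$, agent $v$ receives reward 1 with probability $p_v(x)$ and reward 0 otherwise. The function $p_v$ depends only on the actions of $v$ and its neighbors. The rewards of different agents in one step may be correlated.

An agent observes only its own actions and rewards, and can randomize privately. It does not know $G$, $N$ or any of the functions $p_v$.

Agent $v$ has an aspiration level $R_v\in(0,1)$. It is \emph{satisfied} at $x$ if $p_v(x)>R_v$. We assume a margin $\Delta\in(0,1)$:
\begin{equation}\label{margin}
|p_v(x)-R_v|\ge\Delta\qquad\text{for all }v\text{ and }x.
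\end{equation}
Regret counts unsatisfied steps over an infinite horizon:
\[
\regret_v=E\sum_{t\ge1}\one[p_v(x(t))<R_v],\qquad \regret=\sum_{v\in V}\regret_v .
\]
This bounds the expected cumulative shortfall from the aspiration levels. For one agent whose level lies between the two highest reward probabilities, it also bounds the ordinary regret.

\subsection*{Models of Satisficing}

\subsubsection*{Uniform Satisficing ($US$) Model}

The simplest model starts from a uniformly random action, keeps its action when satisfied, and redraws uniformly when unsatisfied. It corresponds to the policy satisficing model of~\cite{TT} and to the basic rule for learning satisfaction equilibria~\cite{Ross,Perlaza}. We use it only for comparison, on problems with deterministic rewards.

\subsubsection*{Collective Risk-sensitive Satisficing ($CRS$) Model}

The $RS$ value of an action tried $n$ times with mean reward $\bar r$ is $n(\bar r-R)$. The original model chooses the action with the largest value. Our model uses only the sign of this value over recent trials. It has one integer parameter $m\ge2$.

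Time is divided into rounds $s=1,2,\dots$, common to all agents, of lengths
\[
L_s=\lceil m^2\log(s+1)\rceil .
\]
An agent holds one action throughout a round. The round \emph{fails} if the $RS$ value computed from that round alone is negative. The agent keeps counters $F_1,\dots,F_K$, initially zero, which define the distribution
\[
\nu(i)\propto(1-1/m)^{F_i}.
\]
After a round that does not fail, the agent changes nothing. After a failed round with action $i$, it does the following, in this order.
\begin{enumerate}
\item If $i$ was chosen by a probe at the end of the preceding round, it adds 1 to $F_i$. We call this an \emph{update}.
\item With probability $m^{-4}$, it \emph{switches}. With probability $1/m$ the switch is a \emph{probe}, and the new action is uniformly random. Otherwise the new action is drawn from $\nu$.
\end{enumerate}
A switch is counted even when the new action equals the old one.

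\subsubsection*{Setting of the Aspiration Levels}

Let $B_v(x)$ be the set of actions of $v$ that are unsatisfactory when its neighbors act as in $x$. Define the \emph{risk} of the aspiration levels by
\[
\rho=\max_{v}\ \min_{\nu}\ \max_{x}\ \nu(B_v(x)),
\]
where $\nu$ ranges over distributions on the $K$ actions. Let $\nu_v^*$ attain the minimum for agent $v$. It appears only in the analysis.

We compare the risk with the smallest positive root $\lambda=\lambda(G)$ of
\[
I_G(w)=\sum_{A\subseteq V\text{ independent}}(-w)^{|A|}.
\]
Shearer~\cite{Shearer} proved (see also~\cite{SS}) that
\[
\lambda(G)\ge\lambda_D:=\frac{(D-1)^{D-1}}{D^D}>\frac1{eD}.
\]
Our condition is that, for some $\zeta\in(0,1)$,
\begin{equation}\label{risk}
\rho\le(1-\zeta)\lambda(G).
\end{equation}
If $\rho<\lambda_D$, this holds with a $\zeta$ that depends only on $\rho$ and $D$. For a single agent, $\lambda=1$, and the condition says exactly that a satisfactory action exists. For an unrestricted $N$-player game, $G$ is complete and $\lambda=1/N$.

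For example, let the actions be radio channels. A channel is unsatisfactory if it is of poor quality or a neighbor uses it. Then $\rho<\lambda_D$ as soon as each agent has at least $eD^2$ channels of good quality, however many poor ones there are.

\section*{Results}

\subsection*{Analysis}

Throughout the analysis, put
\[
m_0=\Bigl\lceil\Bigl(\frac{20KD}{\zeta\Delta}\Bigr)^2\Bigr\rceil,\qquad q=(1-\zeta/2)\lambda .
\]
For $m\ge m_0$ we have
\begin{equation}\label{sizes}
m\ge12D^2,\quad m\ge41KD,\quad \frac{10\log m}{m}\le\frac\zeta8,\quad (1-\zeta)\lambda+\frac4m\le q,\quad \frac eq\le15D .
\end{equation}
We have not tried to optimize constants or powers of $m$.

\subsubsection*{Guarantee of Satisficing}

\begin{prop}[Guarantee of Collective Satisficing]\label{guarantee}
Assume \eqref{margin} and \eqref{risk}. Let all agents use $CRS$ with the same $m\ge m_0$, starting from any joint action, in any round, with zero counters. The total number $Z$ of switches satisfies
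\[
P(Z\ge n)\le5\exp\Bigl(-\frac{n}{m^7N}\Bigr)\qquad(n\ge1).
\]
With probability 1, the joint action is eventually constant and satisfies every agent.
\end{prop}

Fix an order on $V$, and regard the switches at the end of a round as made one after another in this order. This does not alter the process, because no agent's decision uses the other switches of that round. For the $k$-th switch overall, write $y_k$ for the abandoned action, $z_k$ for the new action, and $\nu_k$ for the switching agent's current distribution. Write $B_k$ for that agent's set of unsatisfactory actions after the first $k-1$ switches.

A switch is a \emph{follower} if a neighbor has already switched at the end of the same round. An agent \emph{misjudges} a round if the round fails although the agent is satisfied, or does not fail although it is unsatisfied. Thus
\begin{equation}\label{reason}
\text{$y_k\in B_k$, unless switch $k$ is a follower or ends a misjudged round.}
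\end{equation}

Put $\delta_s=(s+1)^{-m}$. Since $m\Delta^2\ge1$,
\begin{equation}\label{delta}
2e^{-2\Delta^2L_s}\le\delta_s,\qquad \sum_{s\ge1}s\delta_s\le2^{2-m}\le m^{-4}.
\end{equation}
By Hoeffding's inequality, an agent misjudges round $s$ with probability at most $\delta_s$, given everything before that round. Let $U_{v,s}$ indicate that $v$ is unsatisfied in round $s$. An unsatisfied agent switches with conditional probability at least $m^{-4}/2$. Hence, for any numbers $c_s\ge0$,
\begin{equation}\label{convert}
E\sum_sc_sU_{v,s}\le2m^4\,E\sum_sc_s\one[v\text{ switches at the end of round }s].
\end{equation}

The list of switching agents is a word over $V$. A \emph{heap} is an equivalence class of words under interchanges of consecutive letters that are distinct and not neighbors. The occurrences of letters are its \emph{pieces}, and $|H|$ is their number. For each piece, the heap determines how often its agent and each of that agent's neighbors occur before it. A \emph{pyramid with top $v$} is a nonempty heap all of whose words end in $v$.

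We prove three claims. The first two are standard in substance~\cite{MT,KS,Viennot}.

\begin{claim}\label{count}
Let $0<\theta<1$ and $w=(1-\theta)\lambda$. The sum of $w^{|H|}$ over all heaps is at most $\theta^{-N}$. The sum over pyramids with a given top is at most $1/\theta$.
\end{claim}

\begin{proof}
The Cartier--Foata identity~\cite{CF} states that $\sum_Hw^{|H|}=1/I_G(w)$ as formal power series. The coefficients are positive integers. By Pringsheim's theorem, the radius of convergence is therefore $\lambda$, and no complex root of $I_G$ has smaller modulus. Write $I_G(w)=\prod_j(1-w/w_j)$. There are at most $N$ factors, each of modulus at least $\theta$. This gives the first bound.

Cut a pyramid with top $v$ at its occurrences of $v$. The $j$-th part consists of the $j$-th occurrence and the pieces forced to precede it that are not in earlier parts. This is a bijection onto nonempty sequences of pyramids with top $v$ containing $v$ exactly once; its inverse is concatenation. Let $g$ be the generating function of these parts. The sum over all pyramids with top $v$ is $\sum_{j\ge1}g^j$. It converges on $[0,\lambda)$, so $g(\lambda)\le1$. Since $g$ has nonnegative coefficients and no constant term, $g(w)\le1-\theta$.
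\end{proof}

\begin{claim}\label{expose}
Fix a heap, and let $X_{v,j}$ $(v\in V,\ j\ge0)$ be independent random actions with laws $\mu_{v,j}$. Regard $X_{v,j}$ as the action of $v$ after its $j$-th switch, so that the heap defines $y_k$ and $B_k$ for each piece $k$. If $k$ is the $j$-th occurrence of $v$, put $b_k=\mu_{v,j-1}(B_k)$. For every set $C$ of pieces and every $\beta>0$,
\[
P\Bigl(y_k\in B_k\text{ for all }k\in C,\ \text{ and }\prod_{k\in C}b_k\le\beta\Bigr)\le\beta .
\]
\end{claim}

\begin{proof}
Choose a word of the heap. First reveal the variables that are never abandoned in it. Then reveal the abandoned actions, from the last piece to the first. The set $B_k$ depends on the actions held by neighbors at piece $k$, and these are abandoned later or never. So $B_k$ is known before $y_k$ is revealed, and the conditional probability of $y_k\in B_k$ is $b_k$. Consequently $\prod_{k\in C}\one[y_k\in B_k]/b_k$, with $0/0=0$, has expectation at most 1. Apply Markov's inequality.
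\end{proof}

The third claim replaces knowledge of $\nu_v^*$. Let $W$ be the total number of misjudged rounds, summed over agents, and let $f$ be the number of followers among the first $n$ switches.

\begin{claim}\label{learn}
Let $n\ge m^7N$. Outside an event of probability at most $4e^{-n/(m^7N)}$, if $Z\ge n$ then
\begin{enumerate}
\item[(i)] at most $2n/m$ of the first $n$ switches are probes;
\item[(ii)] $N+W+Df\le n/m^3$;
\item[(iii)] $\sum_{k\le n}\nu_k(B_k)\le qn$.
\end{enumerate}
\end{claim}

\begin{proof}
Statement (i) fails with probability at most $e^{-2n/m^2}$, by Hoeffding's inequality.

For (ii), let $W_v$ count the rounds misjudged by $v$. Then $Ee^{W_v}\le\prod_s(1+2\delta_s)\le e^2$. Convexity gives $Ee^{W/N}\le e^2$, so
\[
P\bigl(W>n/(3m^3)\bigr)\le e^{2-n/(3m^3N)}.
\]
Each switch gives at most $D$ agents an opportunity to become followers. Each opportunity is taken with conditional probability at most $m^{-4}$. Thus $Ee^f\le e^{2Dn/m^4}$, and $m\ge12D^2$ gives
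\[
P\bigl(Df>n/(3m^3)\bigr)\le e^{-n/(6Dm^3)}.
\]
Also $N\le n/(3m^3)$. So (ii) holds outside these two events.

For (iii), put $\eta=1/m$ and consider the relative entropy $\mathrm{KL}(\nu_v^*\|\nu)$ for each agent. It is nonnegative and initially at most $\log K$. An update of action $i$ changes it by
\[
\nu_v^*(i)\log\frac1{1-\eta}+\log(1-\eta\nu(i))\le-\frac{\eta}{1-\eta}\bigl((1-\eta)\nu(i)-\nu_v^*(i)\bigr).
\]
Summing over all agents and all updates up to any time gives
\begin{equation}\label{hedge}
\sum_{\text{updates}}\bigl((1-\eta)\nu(i)-\nu_v^*(i)\bigr)\le mN\log K\le n/m^3 .
\end{equation}
For switch $k$, made by agent $v$, define
\[
Y_k=\one[k\text{ is a probe},\ z_k\in B_k]\,\bigl((1-\eta)\nu_k(z_k)-\nu_v^*(z_k)\bigr)\in[-1,1],
\]
and put $Y_k=0$ for $k>Z$.

Suppose $Z\ge n$. Apply \eqref{hedge} to the updates caused by probes made before the round of the $n$-th switch. This leaves out at most $N$ of the first $n$ switches. A probe $k$ that is not left out causes an update exactly when $z_k\in B_k$, with two possible exceptions. A neighbor may switch after it in the same round, which affects at most $Df$ probes. Its agent may misjudge the next round, which affects at most $W$ probes. The distribution does not change between a probe and its update. Therefore, when (ii) holds,
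\[
\sum_{k\le n}Y_k\le n/m^3+N+W+Df\le2n/m^3 .
\]

Let $\mathcal F_k$ contain the history up to the decision to make switch $k$, before its type and new action are drawn. For $k\le Z$,
\[
E[Y_k\mid\mathcal F_k]=\frac{(1-\eta)\nu_k(B_k)-\nu_v^*(B_k)}{mK}\ge\frac{\nu_k(B_k)-\eta-\rho}{mK}.
\]
By the Azuma--Hoeffding inequality, $\sum_{k\le n}(E[Y_k\mid\mathcal F_k]-Y_k)\le n/m^3$ except with probability $e^{-n/(2m^6)}$. In that case \eqref{sizes} gives
\[
\sum_{k\le n}\nu_k(B_k)\le\Bigl(\rho+\frac1m+\frac{3K}{m^2}\Bigr)n\le qn .
\]
For $n\ge m^7N$, each of the four exceptional probabilities is at most $e^{-n/(m^7N)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{guarantee}]
The tail bound is trivial for $n<m^7N$, so let $n\ge m^7N$. Let $\mathcal E$ be the event that $Z\ge n$ and (i)--(iii) hold. By Claim~\ref{learn}, it suffices to show $P(\mathcal E)\le e^{-n/(m^7N)}$.

Call switch $k$ \emph{checked} if its agent has switched before, that agent's previous switch was not a probe, and $y_k\in B_k$. Form the heap of the first $n$ switches and label each piece. The label says whether the piece is checked and whether it is a probe. For a probe, it also gives the new action and whether an update resulted. Call a checked piece that is not a probe \emph{plain}. There are at most $5K$ other labels.

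On $\mathcal E$, by \eqref{reason}, at most $N+W+f+2n/m\le3n/m$ pieces are unchecked. So at most $5n/m$ pieces are not plain. Using $\sum_{j\le\alpha n}\binom nj\le(e/\alpha)^{\alpha n}$, a given heap has at most $(emK)^{5n/m}$ possible labelings.

Realize the draws as follows. Take independent uniform variables $\omega_{v,j}$ on $[0,1]$. If the $j$-th switch of $v$ is not a probe, its new action is the quantile of $\nu$ at $\omega_{v,j}$.

Now fix a labeled heap that can occur on $\mathcal E$. Its labels determine the counters, and hence $\nu$, at every piece. Define $X_{v,j}$ from $\omega_{v,j}$ using these fixed distributions. For a probe, let $X_{v,j}$ be the action in the label, and let $X_{v,0}$ be the initial action. These variables are independent. Whenever the process produces this labeled heap, they equal the actual actions.

For a checked piece $k$, no update has occurred since $y_k$ was drawn, so $b_k=\nu_k(B_k)$. Let there be $c$ checked pieces. By (iii) and the inequality of arithmetic and geometric means, the product of their $b_k$ is at most
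\[
(qn/c)^c\le q^ce^{n-c}=q^n(e/q)^{n-c}\le q^n(15D)^{5n/m}.
\]
By Claim~\ref{expose}, the same quantity bounds the probability that $\mathcal E$ occurs with this labeled heap.

Let $w=(1-\zeta/4)\lambda$, so that $q/w\le1-\zeta/4$. By Claim~\ref{count}, there are at most $(4/\zeta)^Nw^{-n}$ heaps with $n$ pieces. By \eqref{sizes}, $(15eKDm)^{5n/m}\le m^{10n/m}\le e^{\zeta n/8}$. Hence
\[
P(\mathcal E)\le(4/\zeta)^N(q/w)^n(15eKDm)^{5n/m}\le(4/\zeta)^Ne^{-\zeta n/8}\le e^{-n/(m^7N)} .
\]

This proves the tail bound. Together with \eqref{convert}, it gives
\begin{equation}\label{moments}
EZ\le5m^7N,\qquad EZ^2\le10m^{14}N^2,\qquad E\sum_{v,s}U_{v,s}\le10m^{11}N .
\end{equation}
So almost surely there are finitely many switches and finitely many unsatisfied rounds.
\end{proof}

\subsubsection*{Theoretical Analysis of Regret}

\begin{prop}[Finite and Nearly Linear Regret]\label{regret}
Assume \eqref{margin} and \eqref{risk}. If all agents use $CRS$ with the same $m\ge m_0$ from round 1, then from any initial joint action,
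\[
\regret\le160\,m^{13}N\log(mN).
\]
\end{prop}

\begin{proof}
Let $T$ be the last round that someone misjudges. Let $S$ be the last round in which someone misjudges or is unsatisfied. Either is zero if there is no such round. If everyone is satisfied in a round after $T$, the joint action never changes again. Hence $S\le T+\sum_{v,s}U_{v,s}$. By \eqref{delta}, $ET\le N$, so \eqref{moments} gives $ES+e\le(mN)^{12}$.

Every switch ends a round $s\le S$, and $L_s\le2m^2\log(s+e)$. Apply \eqref{convert} with $c_s=L_s$, then the Cauchy--Schwarz inequality, and then Jensen's inequality for the concave function $\log^2(y+e)$ on $y\ge0$:
\[
\regret\le4m^6E[Z\log(S+e)]\le4m^6\sqrt{EZ^2}\,\log(ES+e)\le48\sqrt{10}\,m^{13}N\log(mN).\qedhere
\]
\end{proof}

For fixed $K$, $D$, $\Delta$ and $\zeta$, the dependence on $N$ is optimal up to the logarithm. Even on a graph with no edges, an agent with one randomly placed satisfactory action misses it in the first step with probability $1-1/K$.

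\subsubsection*{When the Parameter $m$ is Variable}

Choosing $m\ge m_0$ requires bounds on $D$, $\Delta$ and $\zeta$. The agents can do without them. For $m=2,3,\dots$, let \emph{stage $m$} consist of the rounds $2^{m-2}\le s<2^{m-1}$, and use parameter $m$ in that stage. At the start of a stage, each agent keeps its action, resets its counters, and forgets any pending probe. An agent then needs only $K$ and its own aspiration level.

\begin{prop}[Satisficing without Tuning]\label{free}
Under \eqref{margin} and \eqref{risk}, the staged model almost surely settles on a joint action that satisfies every agent. For an absolute constant $C$,
\[
\regret\le CN\bigl(m_0^32^{m_0}+\log^{15}N\bigr).
\]
\end{prop}

The proof is in Supplementary Information A.

\subsubsection*{When Suitable Distributions are Known}

If there is nothing to learn about $\nu_v^*$, the logarithm disappears and the bound holds for each agent separately. This covers the case in which the proportion of unsatisfactory actions is always at most $(1-\zeta)\lambda$.

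\begin{prop}[Regret Independent of the Population Size]\label{local}
Assume \eqref{margin}, and assume that the rewards of different agents are independent given the past and the joint action. Let each agent $v$ know a distribution $\nu_v$ with $\nu_v(B_v(x))\le(1-\zeta)\lambda$ for all $x$. Let it use $CRS$ with $m\ge m_0$ but without probes, drawing its initial action and all new actions from $\nu_v$. Then $\regret_v\le2m^{11}$ for every $v$.
\end{prop}

The proof is in Supplementary Information B.

\subsubsection*{Sharpness of the Threshold}

The existence of a joint action that satisfies everyone is a hat guessing problem: $B_v(x)$ is the set of guesses that $v$ makes about its own hat. For chordal graphs, Bla\v zej, Dvo\v r\'ak and Opler~\cite{Bears} showed that the infimum of the fractions of colors that must be guessed to ensure a correct guess is $\lambda(G)$. So on every chordal graph, $\lambda(G)$ in \eqref{risk} cannot be replaced by a larger number. The first assertion below also follows from their result. We give a direct construction, modeled on Shearer's trees~\cite{Shearer}, which yields the second assertion as well.

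\begin{prop}[Failure above the Threshold]\label{sharp}
Let $r>\lambda_D$, and consider problems with degrees at most $D$, deterministic rewards, $R_v=1/2$ and $\rho\le r$. For some $K$, one such problem has no joint action that satisfies everyone. Moreover, no rule without communication has finite regret on all such problems that do have one.
\end{prop}

\begin{proof}
Choose an integer $Q\ge2$ with $1/Q\le r-\lambda_D$. Take the complete $(D-1)$-ary tree with leaves at level 1 and root at level $Q$. An action is a vector in $\mathbb Z_Q^D$, and each agent assigns a different coordinate to each of its edges. For an edge $a$, let $t_a\in\{0,\dots,Q-1\}$ be the sum modulo $Q$ of its two coordinates.

An agent at level $k$ receives 0 if $t_a\ge k-1$ on all edges to its children and $t_a<k$ on the edge to its parent. Otherwise it receives 1. Missing edges impose no condition. Whatever the neighbors do, a uniform action makes the incident $t_a$ independent and uniform. It is therefore unsatisfactory with probability
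\[
\frac kQ\Bigl(1-\frac{k-1}Q\Bigr)^{D-1}\le\max_{0\le y\le1}y(1-y)^{D-1}+\frac1Q=\lambda_D+\frac1Q\le r .
\]
If all agents below the root are satisfied, induction shows that $t_a\ge k$ on the parent edge of every agent at level $k$. The root is then unsatisfied.

Next, attach to the root an extra agent that always receives 1. Give the root reward 1 whenever the extra agent plays a particular action $i$. Everyone is satisfied if it plays $i$ and all $t_a=Q-1$. Someone is unsatisfied whenever it plays anything else. Its observations do not depend on $i$, so the regret is finite for at most one of the $K$ choices of $i$.
\end{proof}

\subsection*{Comparison with Other Algorithms}

\subsubsection*{Uniform Satisficing}

A small risk does not make the problem easy for $US$. An agent that keeps trying useless actions can dislodge a neighbor, who then does the same.

\begin{prop}[Exponential Regret of $US$]\label{uniform}
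For every $r>0$, there are $K$ and $c>0$ with the following property. For all large $N$, some problem on the cycle of length $N$, with deterministic rewards, $R_v=1/2$ and $\rho\le r$, gives $US$ regret at least $e^{cN}$.
\end{prop}

\begin{proof}
Take an integer $Q\ge1/r$. Each agent has $Q$ \emph{proper} actions $1,\dots,Q$, and $M$ \emph{useless} actions with each of the labels $1,\dots,Q$. Useless actions always give reward 0. Proper action $i$ of agent $v+1$ gives 0 exactly when agent $v$ plays a useless action with label $i$. The uniform distribution on proper actions shows that $\rho\le1/Q$.

Number the steps from 0. For each $v$ and $t$, draw in advance the action that $v$ will play in step $t$ if it chooses afresh. Call the site $(v,j)$ \emph{open} if two conditions hold. The draws of $v$ and $v+1$ for $j\ell\le t\le(j+1)\ell$ are all useless. The draws of $v$ for $j\ell<t<(j+1)\ell$ include every label.

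Suppose that $(v,j)$ is open and $v$ plays a useless action in step $j\ell$. Then $v$ redraws throughout the block and displays every label. So both $v$ and $v+1$ play useless actions in step $(j+1)\ell$. Thus the regret is at least the expected length of the longest open path from level 0 with moves from $(v,j)$ to $(v,j+1)$ or $(v+1,j+1)$.

Each site is independent of all sites other than the eight around it. Its probability of being open is as close to 1 as we wish if first $\ell$ and then $M$ are large. Such a field dominates an independent field with density close to 1~\cite{LSS}. For independent sites of density close to 1 on $\mathbb Z_N\times\{0,1,\dots\}$, the expected length of the longest such path is at least $e^{cN}$ for large $N$. This is the exponential survival time of Stavskaya's model on a ring; see~\cite{Taggi}.
\end{proof}

For $r<1/4$, Proposition~\ref{regret} gives $CRS$ regret $O(N\log N)$ on the same problems.

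\subsubsection*{Algorithms for the Local Lemma}

Moser and Tardos~\cite{MT} showed that resampling the variables of violated constraints finds a solution under the conditions of the local lemma. Kolipaka and Szegedy~\cite{KS} extended this to Shearer's threshold. Later frameworks allow more general moves, including resampling one variable~\cite{AI,HV}, and give local bounds when the moves commute~\cite{Kolmogorov,Iliopoulos}. They cover the version of our problem in which the distributions $\nu_v^*$ are given, violations are observed exactly, and one agent moves at a time. Our use of a table of random draws and of a count of histories comes from this work.

Propositions~\ref{guarantee}--\ref{free} remove those three assumptions at the same threshold. The main obstacle is that learned distributions depend on the draws whose independence the argument needs. Learning only from rare probes resolves this. All the learning can then be recorded in the labels, at a small cost in the count. The update itself is the familiar multiplicative update with uniform exploration, as in adversarial bandits~\cite{Auer}.

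\subsubsection*{Existing Satisficing Models}

The finite regret bounds of~\cite{TT,BPR,Michel,Feng} concern one decision maker in a stationary environment. They do not apply to an agent whose neighbors are also searching.

Joint actions that satisfy everyone are known as satisfaction equilibria~\cite{Ross,Perlaza}. Convergence of random search to them is proved by showing that they remain reachable, which gives no polynomial bound in $N$. The general time bound for communication-free constraint satisfaction is at least exponential in $N$~\cite{Duffy}. Testing over long rounds and switching with a small probability are standard devices for learning in games~\cite{FY,Yongacoglu}, where the guarantees cover much wider classes of games but are asymptotic. Stronger results are known for particular interactions, such as graph coloring~\cite{Coloring} and bandits with collisions~\cite{Bistritz}. To our knowledge, Proposition~\ref{regret} is the first regret bound that is finite in time and nearly linear in $N$ for non-communicating agents whose local interactions are restricted only by a margin and a bound on the risk.

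\section*{Discussion}

We have extended guaranteed satisficing and finite regret from one agent to a network. Given a margin and a common clock, the threshold for degree $D$ is $(D-1)^{D-1}/D^D$. Above it, even a planner who knows all reward probabilities may be unable to satisfy everyone. Below it, agents who see only their own noisy rewards satisfy everyone at a nearly linear total cost. Thus noise, ignorance and lack of communication do not move the threshold.

The two parts of $CRS$ have separate roles. Learning makes newly drawn actions rarely unsatisfactory on average. Keeping a satisfactory action turns this average guarantee into a fixed joint action at which nobody is unsatisfied. In games with payoffs 0 and 1, that joint action is a pure Nash equilibrium with the maximum payoff for every player.

Our results concern $CRS$, and we make no claim about the original greedy $RS$ on networks. The powers of $m$ are too large for the bounds to guide practice. It remains open whether the logarithm in Proposition~\ref{regret} is necessary, whether the common clock and the margin below the aspiration level can be dropped, and what the exact threshold is on a given non-chordal graph.

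\section*{Supplementary information}

\subsection*{A. Proof of Proposition~\ref{free}}

Let $U^{(m)}$ be the sum of $U_{v,s}$ over all agents and all rounds of stage $m$. For $m\ge m_0$, apply \eqref{moments} to the process that continues with parameter $m$ forever. This gives
\begin{equation}\label{stage}
E[U^{(m)}\mid\text{history before stage }m]\le10m^{11}N .
\end{equation}

Let $A_m$ be the event that someone is unsatisfied in the first round of stage $m$. It is determined by the history before that stage. Let $M_m$ be the event that someone misjudges a round of stage $m$. For $m\ge m_0$,
\[
P(M_m)\le N2^{m-2}2^{-m(m-2)}\le N4^{-m}.
\]
If $A_m$ occurs and $M_{m-1}$ does not, then someone was unsatisfied in each of the $2^{m-3}$ rounds of stage $m-1$. For $m>m_0$, Markov's inequality therefore gives
\[
P(A_m)\le N4^{1-m}+10m^{11}N2^{3-m}\le81m^{11}N2^{-m}.
\]
Outside $A_m\cup M_m$, nobody is unsatisfied or switches in stage $m$. The Borel--Cantelli lemma proves that the agents settle.

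Since $U^{(m)}\le N2^m$, we also obtain from \eqref{stage}, for $m>m_0$,
\begin{equation}\label{late}
EU^{(m)}\le10m^{11}N\,P(A_m)+N2^mP(M_m)\le811\,m^{22}N^22^{-m}.
\end{equation}
Rounds in stage $m$ have at most $m^3$ steps. The stages $m\le m_0$ contribute at most $Nm_0^32^{m_0}$ to the regret. By \eqref{stage}, the stages $m_0<m\le2\log_2N$ contribute $O(N\log^{15}N)$. In all remaining stages, $N2^{-m}\le2^{-m/2}$. By \eqref{late}, they contribute at most $811N\sum_mm^{25}2^{-m/2}=O(N)$. \qed

\subsection*{B. Proof of Proposition~\ref{local}}

Put $\epsilon=m^{-4}$. We realize the process with three independent tables.

\emph{Actions.} The action of $u$ after its $j$-th switch is $X_{u,j}$, where the $X_{u,j}$ $(j\ge0)$ are independent with law $\nu_u$.

\emph{Rewards.} The reward of $u$ in step $t$ is $\one[\xi_{u,t}\le p_u(x(t))]$, with independent uniform $\xi_{u,t}$. Call a round \emph{unlucky} for $u$ if it would fail with reward probability $R_u+\Delta$, or would not fail with reward probability $\max(0,R_u-\Delta)$. Every misjudged round is unlucky. These events are independent over agents and rounds, and have probability at most $\delta_s$ by \eqref{delta}. Let $J_u$ be the number of unlucky rounds, and let $T_u$ be the last one, or zero if there is none. For $j\ge0$,
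\begin{equation}\label{unlucky}
P(J_u\ge j)\le\epsilon^j,\qquad E\bigl[T_u\one[J_u\ge j]\bigr]\le\sum_ss\delta_s\,\epsilon^{\max(j-1,0)}\le\epsilon^j .
\end{equation}

\emph{Switching coins.} Let $\kappa$ list the numbers of switches made so far by $u$ and its neighbors. For each pair $(u,\kappa)$, take an independent sequence of coins with success probability $\epsilon$. At its turn after a failed round, $u$ reads the next unread coin for the current $\kappa$, and switches on a success. Let $g_{u,\kappa}$ be the index of the first success. A follower has $g_{u,\kappa}=1$, because its $\kappa$ has changed since its previous turn.

Consider a switch of $v$. Starting from it, repeatedly include all earlier switches made by the agent of an included switch or by a neighbor of that agent. The result is a pyramid $H$ with top $v$. Different switches of $v$ give different pyramids. The pyramid determines the pair $(u,\kappa)$ of each of its pieces, and these pairs are distinct.

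We first bound the round of the top piece. Suppose that a piece with pair $(u,\kappa)$ ends round $s$. Let $s'$ be the round of the latest earlier switch by $u$ or a neighbor, or zero if there is none. If $s>s'$, the actions of $u$ and its neighbors are constant in rounds $s'+1,\dots,s$. If $u$ is satisfied there, it misjudged round $s$, so $s\le T_u$. Otherwise all these rounds after $T_u$ fail, and each uses a coin of the sequence for $(u,\kappa)$. In every case, $s\le s'+T_u+g_{u,\kappa}$. Iterating down the pyramid, the round of its top piece is at most
\[
\tau_H=\sum_{\text{pieces of }H}(T_u+g_{u,\kappa}).
\]

Now fix $H$. If it occurs, then by \eqref{reason} each piece can be assigned one of three reasons: $y_k\in B_k$, being a follower, or ending a misjudged round. Fix an assignment with $a$, $b$ and $c$ pieces of these kinds. It requires one event in each table:
\begin{itemize}
\item The $a$ pieces have $y_k\in B_k$. By Claim~\ref{expose}, this has probability at most $((1-\zeta)\lambda)^a$.
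\item The $b$ pieces have $g_{u,\kappa}=1$. This has probability $\epsilon^b$.
\item Each $J_u$ is at least the number of pieces of $u$ of the third kind. By \eqref{unlucky}, this has probability at most $\epsilon^c$.
\end{itemize}
Inserting a factor $T_u$ into the expectation leaves the product of these bounds valid, by \eqref{unlucky}. Inserting a factor $g_{u,\kappa}$ multiplies it by at most $1/\epsilon$. Summing over assignments and using \eqref{sizes},
\[
E\bigl[\tau_H\one[H\text{ occurs}]\bigr]\le\frac2\epsilon|H|\bigl((1-\zeta)\lambda+2\epsilon\bigr)^{|H|}\le2m^4|H|q^{|H|}.
\]

With $w=(1-\zeta/4)\lambda$, we have $|H|q^{|H|}\le|H|(1-\zeta/4)^{|H|}w^{|H|}\le(4/\zeta)w^{|H|}$. Summing over pyramids with Claim~\ref{count},
\[
E\sum_ss\,\one[v\text{ switches at the end of round }s]\le32m^4/\zeta^2\le m^5 .
\]
Finally, $L_s\le m^2s$, so \eqref{convert} gives $\regret_v\le2m^{11}$. \qed

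\end{document}
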